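\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}

\title{A Short Proof That Sharpness-Aware Minimization\\Favors the Robust Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a binary classification model with one robust feature and $n$ Gaussian non-robust features, Zhang et al.\ (2024) proved that Sharpness-Aware Minimization (SAM) puts more weight on the robust feature than standard training does. We give a short direct proof for all parameter values and every radius $\epsilon>0$. One Gaussian identity reduces the theorem to the fact that $m+a>|m-a|$ for positive $m$ and $a$. The argument also shows that the SAM optimum exists and is unique. Taking logarithms in the same identity gives the size of the gain and the matching radius for Adversarial Training (AT). The relative gain is $\epsilon^2/(3n)+O(\epsilon^4)$, which corrects the published estimate $2\epsilon^2/3$.
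\end{abstract}

\section{Introduction}

\textbf{Adversarial Training (AT)} guards a classifier against changes to its inputs, while \textbf{Sharpness-Aware Minimization (SAM)} guards it against changes to its weights. \citet{zhang2024} observed that the second kind of protection brings some of the first. Their main theorem (Theorem~4.4 there) explains this in a linear model: the robust feature weight $W_R$ is larger under SAM than under standard training,
\[
W_R^{SAM}>W_R^*.
\]

The theorem first appeared in \citet{wei2023}. Both papers give the same proof, and we know of no other. It derives a necessary condition for optimality and then reaches a contradiction by comparing integrals. A separate calculation estimates the gain. This leaves two questions:

\medskip\noindent
\textbf{(1) Can the inequality be read off from a single formula?}\\
\textbf{(2) Does that formula also measure the gain?}
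\medskip

The answer to both is yes. Instead of splitting the accuracy curve at its peak, we split the data according to whether the robust feature is correct. Each part contributes the Gaussian mass of an interval, and we divide that mass by the density at the interval's center. The resulting ratio is an integral of hyperbolic cosines, so it increases with the distance from the origin. Table~\ref{tab:compare} shows what this replaces.

\begin{table}[ht]
\centering\small
\caption{The earlier proof and the present one. Both first show that the accuracy has a single peak.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet{zhang2024} & This paper\\
\midrule
The optimum & Assume it exists; exclude unequal endpoint values by local improvement, in two cases & Exhibit it as the midpoint of a superlevel set\\[3pt]
Sign of the gain & Assume the contrary; truncate one integral, reflect another, prove an antisymmetry identity, compare integrands & $m+a>|m-a|$ in identity \eqref{eq:key}\\[3pt]
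Size of the gain & Split into three integrals and expand them & Take logarithms and expand one function\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{enumerate}
\item We prove the main theorem for every $\epsilon>0$, together with existence, uniqueness and an upper bound (Theorem~\ref{thm:sam}). The complete argument is in Appendices~\ref{app:st} and~\ref{app:sam}. It has no case analysis and uses no result from the earlier papers.
\item From the same identity we derive the two quantitative statements of \citet{zhang2024}, with error terms and a corrected constant (Theorems~\ref{thm:size} and~\ref{thm:rel}).
\end{enumerate}

\section{Background and Related Work}

\subsection{Sharpness-Aware Minimization (SAM)}

SAM \citep{foret2021} minimizes the largest loss over a ball of weights. \citet{he2019} had earlier shown that, when a valley of the loss is asymmetric, a solution displaced toward its flat side can generalize better. The theorem studied here describes such a displacement. \citet{springer2024} study how SAM balances the learning of different features, and \citet{yoo2025} relate input and weight perturbations in general networks. Those results concern other models.

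Our proof has three borrowed ingredients. The single peak of the accuracy and the equal-endpoint condition at the SAM optimum are from \citet{wei2023} and \citet{zhang2024}. Certifying an interval by equal heights at its ends is familiar from shortest confidence intervals \citep[Theorem~9.3.2]{casella2002}. Symmetrizing a shifted Gaussian to obtain a hyperbolic cosine is the standard calculation for the folded normal distribution \citep{leone1961}. Our contribution is to combine them through \eqref{eq:key}, and we prove everything that we use.

\subsection{Adversarial Robustness and Adversarial Training}

AT \citep{madry2018} minimizes the expected loss after a worst-case perturbation of each input. \citet{tsipras2019} introduced the distribution below to show that robustness can conflict with clean accuracy. The measure $W_R$ and its values under standard training and AT are taken from \citet{zhang2024}. We rederive these values for completeness.

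\section{Intuitive Understanding}

Let $w>0$ be the weight on the robust feature, and let $m>0$ be the mean margin supplied by the other features. Raising $w$ corrects some examples on which the robust feature is right and spoils some on which it is wrong. The rates of these two effects are proportional to a centered Gaussian density at $m+w$ and at $m-w$, respectively. Standard training stops where the two rates balance.

SAM compares the weights $w-\epsilon$ and $w+\epsilon$, so it balances the Gaussian \textbf{masses of two intervals} centered at those same points. Relative to the density at its center, an interval holds more mass the farther out it lies. The interval of corrected examples lies farther out, because $m+w>|m-w|$. At the standard optimum the gains therefore still outweigh the losses, and SAM chooses a larger weight.

\section{Theoretical Insights}

We first fix the model, then treat the three training methods in turn, and finally compare SAM with AT. The proofs are in Appendix~\ref{app:proofs}.

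\subsection{A Binary Classification Model}

Fix an integer $n\ge1$, $\eta>0$ and $p\in(1/2,1)$, and put $q=1-p$. The label $y$ is uniform on $\{-1,+1\}$. Given $y$, the features are independent, with
\[
x_1=\begin{cases}+y&\text{with probability }p,\\-y&\text{with probability }q,\end{cases}
\qquad x_2,\dots,x_{n+1}\sim\mathcal N(\eta y,1).
\]
Here $x_1$ is the robust feature. The classifier $\operatorname{sgn}(\boldsymbol w\cdot\boldsymbol x)$ has \textbf{robust feature weight}
\[
W_R=\frac{w_1}{w_2+\dots+w_{n+1}}.
\]
As in \citet{zhang2024}, we take $\boldsymbol w=(w,1,\dots,1)$, so that $W_R=w/n$. Let $g$ and $G$ be the density and distribution function of $\mathcal N(0,n)$, and set
\[
m=n\eta>0,\qquad a=\frac{\ln(p/q)}{2\eta}>0.
\]
Since $y(x_2+\dots+x_{n+1})\sim\mathcal N(m,n)$ is independent of $yx_1$, the accuracy is
\begin{equation}\label{eq:u}
u(w)=p\,G(m+w)+q\,G(m-w).
\end{equation}

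Unequal non-robust weights of the same scale would not help. If $\sum_{i\ge2}w_i^2=n$, then \eqref{eq:u} holds with $\eta\sum_{i\ge2}w_i$ in place of $m$. By the Cauchy--Schwarz inequality, $w_2=\dots=w_{n+1}=1$ is the unique best choice, simultaneously for every $w$.

\subsection{Standard Training (ST)}

Standard training maximizes $u$.

\begin{theorem}[Standard training]\label{thm:st}
The function $u$ is strictly increasing on $(-\infty,a]$ and strictly decreasing on $[a,\infty)$. In particular, $W_R^*=a/n$.
\end{theorem}

\subsection{Adversarial Training (AT)}

The adversary leaves the binary feature $x_1$ alone and moves each other feature by at most $\epsilon_{AT}<\eta$. Its best move lowers the margin by $n\epsilon_{AT}$. The robust accuracy is therefore \eqref{eq:u} with $\eta-\epsilon_{AT}$ in place of $\eta$. By Theorem~\ref{thm:st}, it increases strictly with $W_R$ up to its maximum at
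\begin{equation}\label{eq:at}
W_R^{AT}=\frac{\eta}{\eta-\epsilon_{AT}}\,W_R^*.
\end{equation}

\subsection{Sharpness-Aware Minimization (SAM)}

SAM with radius $\epsilon>0$ solves
\begin{equation}\label{eq:sam}
\max_{w\in\mathbb R}\ \min_{|\delta|\le\epsilon}u(w+\delta).
\end{equation}
This is exactly the problem that defines $W_R^{SAM}$ in \citet[Appendix~A.4]{zhang2024}: the perturbation acts on $w_1$, and the objective is the population accuracy. Appendix~\ref{app:other} treats two other ways of perturbing the weights. The main theorem is the first inequality in \eqref{eq:main}.

\begin{theorem}[Sharpness-aware minimization]\label{thm:sam}
For every $\epsilon>0$, problem \eqref{eq:sam} has a unique maximizer $b$, and $a<b<a+\epsilon$. Thus $W_R^{SAM}=b/n$ satisfies
\begin{equation}\label{eq:main}
W_R^*<W_R^{SAM}<W_R^*+\epsilon/n.
\end{equation}
\end{theorem}

We next measure the gain. In all asymptotic statements, $n$, $\eta$ and $p$ are fixed.

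\begin{theorem}\label{thm:size}
As $\epsilon\to0$,
\[
W_R^{SAM}=W_R^*\Bigl(1+\frac{\epsilon^2}{3n}\Bigr)+O(\epsilon^4).
\]
\end{theorem}

Theorem~4.5 of \citet{zhang2024} has $2/3$ in place of $1/(3n)$. The difference arises in their Appendix~A.4, where the factor $e^{-w^2/(2n)}$ in $u'(w)$ becomes $e^{-w^2}$. This slip does not affect their argument for the sign of the gain, but it multiplies the coefficient by $2n$.

\subsection{Relation between SAM and AT}

\begin{theorem}\label{thm:rel}
For every SAM radius $\epsilon>0$, exactly one $\epsilon_{AT}\in(0,\eta)$ gives $W_R^{AT}=W_R^{SAM}$. It satisfies $\epsilon_{AT}<\epsilon/n$, and as $\epsilon\to0$,
\[
\epsilon_{AT}=\frac{\eta\,\epsilon^2}{3n}+O(\epsilon^4).
\]
\end{theorem}

Equivalently, $2\eta/\epsilon_{AT}=6n/\epsilon^2+O(1)$. This is the corrected form of the relation $2\eta/\epsilon_{AT}\approx2+3/\epsilon^2$ in Theorem~4.6 of \citet{zhang2024}. They concluded for small radii that SAM needs a larger radius than AT to reach the same $W_R$. The bound $\epsilon_{AT}<\epsilon/n$ shows that this holds for all radii.

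\section{Conclusion}

In this model, standard training balances two Gaussian densities and SAM balances two Gaussian interval masses. The ratio of mass to density grows away from the origin, so SAM puts more weight on the robust feature. The same ratio determines the size of the gain and the matching AT radius.

\begin{thebibliography}{10}

\bibitem[Casella and Berger(2002)]{casella2002}
G.~Casella and R.~L. Berger.
\emph{Statistical Inference}. Duxbury, second edition, 2002.

\bibitem[Foret et~al.(2021)]{foret2021}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur.
Sharpness-aware minimization for efficiently improving generalization. In \emph{ICLR}, 2021.

\bibitem[He et~al.(2019)]{he2019}
H.~He, G.~Huang, and Y.~Yuan.
Asymmetric valleys: Beyond sharp and flat local minima. arXiv:1902.00744, 2019.

\bibitem[Leone et~al.(1961)]{leone1961}
F.~C. Leone, L.~S. Nelson, and R.~B. Nottingham.
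The folded normal distribution. \emph{Technometrics}, 3(4):543--550, 1961.

\bibitem[Madry et~al.(2018)]{madry2018}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu.
Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.

\bibitem[Springer et~al.(2024)]{springer2024}
J.~M. Springer, V.~Nagarajan, and A.~Raghunathan.
Sharpness-aware minimization enhances feature quality via balanced learning. In \emph{ICLR}, 2024.

\bibitem[Tsipras et~al.(2019)]{tsipras2019}
D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, and A.~Madry.
Robustness may be at odds with accuracy. In \emph{ICLR}, 2019.

\bibitem[Wei et~al.(2023)]{wei2023}
Z.~Wei, J.~Zhu, and Y.~Zhang.
Sharpness-aware minimization alone can improve adversarial robustness. arXiv:2305.05392, 2023.

\bibitem[Yoo and Yoon(2025)]{yoo2025}
W.~Yoo and S.~W. Yoon.
A flat minima perspective on understanding augmentations and model robustness. arXiv:2505.24592, 2025.

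\bibitem[Zhang et~al.(2024)]{zhang2024}
Y.~Zhang, H.~He, J.~Zhu, H.~Chen, Y.~Wang, and Z.~Wei.
On the duality between sharpness-aware minimization and adversarial training. In \emph{ICML}, PMLR 235:59024--59041, 2024. arXiv:2402.15152.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:st}}\label{app:st}

\begin{proof}
Since $g(m-w)/g(m+w)=e^{2\eta w}$ and $q/p=e^{-2\eta a}$,
\begin{equation}\label{eq:lr}
q\,g(m-w)=e^{2\eta(w-a)}\,p\,g(m+w).
\end{equation}
Hence $u'(w)=p\,g(m+w)\bigl[1-e^{2\eta(w-a)}\bigr]$, which has the sign of $a-w$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:sam}}\label{app:sam}

\begin{proof}
Integrate $g(x+t)/g(x)=e^{-t^2/(2n)}e^{-xt/n}$ over $|t|\le\epsilon$. The odd part cancels, leaving
\begin{equation}\label{eq:H}
H(x):=\frac{G(x+\epsilon)-G(x-\epsilon)}{g(x)}=\int_{-\epsilon}^{\epsilon}e^{-t^2/(2n)}\cosh(xt/n)\,dt,
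\end{equation}
a strictly increasing function of $|x|$. By \eqref{eq:u} and \eqref{eq:lr},
\begin{equation}\label{eq:key}
u(w+\epsilon)-u(w-\epsilon)=p\,g(m+w)\bigl[H(m+w)-e^{2\eta(w-a)}H(m-w)\bigr].
\end{equation}
At $w=a$ this is positive, because $m+a>|m-a|$. At $w=a+\epsilon$ it equals $u(a+2\epsilon)-u(a)<0$. So it vanishes at some $b\in(a,a+\epsilon)$.

Put $c=u(b-\epsilon)=u(b+\epsilon)$. Since $u$ strictly rises and then strictly falls,
\begin{equation}\label{eq:level}
\{s:u(s)\ge c\}=[b-\epsilon,b+\epsilon].
\end{equation}
The minimum of $u$ on this interval is $c$. Every other interval $[w-\epsilon,w+\epsilon]$ contains a point outside it, where $u<c$. Thus $b$ is the unique maximizer of \eqref{eq:sam}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:size}}

\begin{proof}
The bracket in \eqref{eq:key} vanishes at $b$, so
\begin{equation}\label{eq:exact}
2\eta(b-a)=\ln H(m+b)-\ln H(m-b).
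\end{equation}
Uniformly for bounded $x$, the integrand in \eqref{eq:H} is $1+(x^2-n)t^2/(2n^2)+O(t^4)$. Therefore
\[
\ln H(x)=\ln(2\epsilon)+\frac{(x^2-n)\epsilon^2}{6n^2}+O(\epsilon^4).
\]
The points $m\pm b$ stay bounded because $a<b<a+\epsilon$. As $(m+b)^2-(m-b)^2=4n\eta b$, dividing \eqref{eq:exact} by $2\eta b$ gives
\begin{equation}\label{eq:ratio}
1-\frac ab=\frac{\epsilon^2}{3n}+O(\epsilon^4).
\end{equation}
Hence $W_R^{SAM}/W_R^*=b/a=1+\epsilon^2/(3n)+O(\epsilon^4)$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:rel}}

\begin{proof}
By \eqref{eq:at}, the two weights agree exactly when $\epsilon_{AT}=\eta(1-a/b)$. This lies in $(0,\eta)$ because $0<a<b$, and \eqref{eq:ratio} gives its expansion. Differentiating \eqref{eq:H} and using $|\sinh|<\cosh$ gives $|H'|<(\epsilon/n)H$. By \eqref{eq:exact} and the mean value theorem,
\[
\epsilon_{AT}=\frac{\ln H(m+b)-\ln H(m-b)}{2b}<\frac{\epsilon}{n}.\qedhere
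\]
\end{proof}

\section{Other Forms of the SAM Objective}\label{app:other}

The proofs of \citet{zhang2024} concern \eqref{eq:sam}, but the notation in their main text admits two other readings. We record what happens under each. Nothing above depends on this appendix.

\paragraph{A separate perturbation for each example.}
Suppose the perturbation of $w_1$ may depend on $(\boldsymbol x,y)$. Since $|x_1|=1$, the worst choice lowers every margin by exactly $\epsilon$, and the objective becomes \eqref{eq:u} with $m-\epsilon$ in place of $m$. For $\epsilon<m$ this is AT with radius $\epsilon/n$, so $W_R^{SAM}>W_R^*$ by \eqref{eq:at}. For $\epsilon\ge m$ the objective is at most $pG(w)+qG(-w)<p$ and tends to $p$ as $w\to+\infty$, so there is no finite optimum.

\paragraph{Perturbing all the weights.}
Under this reading the inequality can fail. Take $n=1$ and $0<a<\sqrt2$, and perturb $(w,1)$ within a Euclidean disk of radius $\rho\in(0,1)$. A perturbed vector has accuracy $u(s)$, where $s$ is its first coordinate divided by its second. By the formula for the distance from a point to a line, the attainable ratios form the set
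\[
I(w)=\{s:(w-s)^2\le\rho^2(1+s^2)\}.
\]
The maps $s\mapsto s\pm\rho\sqrt{1+s^2}$ are increasing bijections of $\mathbb R$. Hence $I(w)$ is a compact interval, and both of its endpoints increase strictly with $w$.

Given $\epsilon>0$, take $b$ from Theorem~\ref{thm:sam}. Choose $\rho\in(0,1)$ with $\epsilon^2=\rho^2b^2+\rho^2/(1-\rho^2)$, and put $w_0=(1-\rho^2)b$. Then
\[
(w_0-s)^2-\rho^2(1+s^2)=(1-\rho^2)\bigl((s-b)^2-\epsilon^2\bigr),
\]
so $I(w_0)$ is the superlevel set \eqref{eq:level}. Every other $I(w)$ contains a point outside this set, so $w_0$ is the unique optimum for radius $\rho$. By Theorem~\ref{thm:size}, $b=a(1+\epsilon^2/3)+O(\epsilon^4)$, and thus $\rho^2=\epsilon^2/(1+a^2)+O(\epsilon^4)$. For all small $\epsilon$,
\[
\frac{w_0}{a}=1+\Bigl(\frac13-\frac1{1+a^2}\Bigr)\epsilon^2+O(\epsilon^4)<1.
\]
The restriction to perturbations of $w_1$, shared by the earlier proof and ours, therefore cannot be dropped in general.

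\end{document}
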